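# The Optimal Error of Low Sensitivity Constraint Private Symmetric Cone Programming, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a trace-one symmetric cone program can be solved under low sensitivity constraint privacy. The $m$ constraints have spectral norm at most $1$, and one record may move each of them by $\Delta$. Write $\gamma=\Delta/\epsilon$. For a Euclidean Jordan algebra of rank $r$ and dimension $k$, [Song, Xue and Zhang, NeurIPS 2025] obtained error $\widetilde O((rk)^{1/4}\gamma^{1/2})$. We give a formula for the optimal error in terms of the simple components of the algebra, and prove upper and lower bounds that match up to factors logarithmic in $k$, $m$ and $1/\delta$. The bounds match for every algebra of rank at least $2$ when $m\ge k+1$, $\epsilon\le1$ and $0<\delta\le\min\{1/2,\epsilon/\sqrt k\}$. For semidefinite programs over $r\times r$ matrices, the optimal error is $\widetilde\Theta(\min\{1,\ r\gamma,\ r^{1/3}\gamma^{2/3}\})$, compared with the earlier $\widetilde O(r^{3/4}\gamma^{1/2})$. We do not analyze running time.

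## 1 Introduction

When the coefficients of a convex program are averages over a population, one individual changes every constraint a little. Hsu, Roth, Roughgarden and Ullman [HRRU14] studied private linear programming in this model. Song, Xue and Zhang [SXZ25] extended it to symmetric cone programs (SCPs) over a Euclidean Jordan algebra (EJA), which include second-order cone programs and semidefinite programs (SDPs). Their solver adds Gaussian noise to the losses of a multiplicative weights method. For trace-one programs with constraints of spectral norm at most $1$, it has error $\widetilde O((rk)^{1/4}\gamma^{1/2})$ [SXZ25, Theorem 5.4]. This exceeds the linear programming bound of [HRRU14] by a factor $k^{1/4}$, which they trace to the need to hide the Jordan frame as well as the eigenvalues. They give no lower bound.

We find the true price of the Jordan frame in this setting. It depends on how the algebra splits into simple components, and on the ratio of dimension to rank in each. We make two contributions, both for $\epsilon\le1$ and $0<\delta\le1/2$. (1) We prove a lower bound for every EJA of rank at least $2$, assuming $m\ge k+1$ and $\delta\le\epsilon/\sqrt k$. The hard programs have only one private constraint. (2) We give a solver, for every EJA and every $m$, whose error is within logarithmic factors of that bound. It privately selects a small face of the cone and solves the program there.

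Table 1 lists some special cases. For an SDP with $\Delta=1/N$, a small error $\alpha$ needs $N=\widetilde\Theta(\epsilon^{-1}\min\{r/\alpha,\ \sqrt r/\alpha^{3/2}\})$ records, where [SXZ25] uses $\widetilde O(\epsilon^{-1}r^{3/2}/\alpha^2)$.

| Cone | Error in [SXZ25] | Optimal error |
|---|---|---|
| $r\times r$ semidefinite | $r^{3/4}\gamma^{1/2}$ | $\min\{r\gamma,\ r^{1/3}\gamma^{2/3}\}$ |
| $L$ semidefinite blocks of size $s$ | $s^{3/4}L^{1/2}\gamma^{1/2}$ | $\min\{sL^{1/2}\gamma,\ s^{1/3}L^{1/6}\gamma^{2/3},\ s^{1/4}\gamma^{1/2}\}$ |
| Second-order, dimension $k$ | $k^{1/4}\gamma^{1/2}$ | $k^{1/2}\gamma$ |
| $L$ second-order cones of dimension $d$ | $d^{1/4}L^{1/2}\gamma^{1/2}$ | $\min\{(dL)^{1/2}\gamma,\ d^{1/4}\gamma^{1/2}\}$ |
| Orthant $\mathbb R^r_+$ | $r^{1/2}\gamma^{1/2}$ | $\min\{r^{1/2}\gamma,\ \gamma^{1/2}\}$ |

*Table 1. Entries are capped at $1$ and omit logarithmic factors. Optimality is under the assumptions in (1).*

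**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the two bounds and explains the ideas behind them. Section 5 lists limitations. Appendix A collects auxiliary inequalities, Appendix B proves the lower bound, and Appendix C analyzes the solver.

## 2 Related Work

**Private Cone Programming.** The closest works are [HRRU14, SXZ25]. Chu and Zhang [CZ26] prove upper and lower bounds for SCPs in the high sensitivity model, where a record is an entire constraint and one counts violated constraints. Ene, Nguyen, Nguyen and Vladu [ENNV26] treat positive linear programs in that model. In our model, every constraint must hold approximately.

**Private Saddle Point Problems.** Our problem is one side of a bilinear game. For $\ell_p/\ell_q$ games whose payoff is a sample average, Bassily, Guzmán and Menart [BGM24] obtain rates that grow as the square root of the players' dimensions. Here that would be polynomial in $m$. For two simplices, González, Guzmán and Paquette [GGP24] use vertex sampling to obtain a nearly dimension-free square-root rate. The term $\gamma^{1/2}$ in the last row of Table 1 should be credited to them.

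**Techniques.** The lower bound uses fingerprinting [BUV14, DSS+15]. The use of public orthogonal vectors to spread out a solution comes from the private LASSO lower bound of [TTZ15]. The solver draws on three known ideas:

- releasing Gaussian samples whose covariance is the solution of a stabilized convex program [AKT+23];
- treating the top eigenvalues exactly and sketching the rest, as Hutch++ does for trace estimation [MMMW21];
- the regularized exponential mechanism [GLL22, GLL+23].

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. We write $\mathcal S^r$ for the real symmetric $r\times r$ matrices, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A tuple of matrices is identified with the corresponding block diagonal matrix.

### 3.2 Euclidean Jordan Algebras

We refer to [FK94] for background. An EJA $\mathcal J$ has a product $\circ$, an identity $e$, and a self-dual cone of squares $\mathcal K$. Each element has $r$ real eigenvalues, where $r$ is the rank. Their sum is $\mathrm{Tr}\,x$, and their $\ell_1$ and $\ell_\infty$ norms are $\|x\|_1$ and $\|x\|_\infty$. These norms are dual under $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$. A *state* is an element of $\mathcal K$ of trace one. It is *interior* if all its eigenvalues are positive.

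Every EJA is a direct sum $\bigoplus_p\mathcal J_p$ of simple algebras, which we call *blocks*. A block is one of the following:

- the algebra $\mathbb R$, of rank $1$;
- a spin factor $\mathbb R\times\mathbb R^d$, of rank $2$, in which $(x_0,\bar x)$ has eigenvalues $x_0\pm\|\bar x\|_2$;
- the real, complex or quaternionic Hermitian matrices of some order at least $3$, or the $3\times3$ octonionic Hermitian matrices.

Let $r_p$ and $k_p$ be the rank and dimension of $\mathcal J_p$. Set $n_p=k_p/r_p\ge1$ and $k=\sum_pk_p$.

### 3.3 Differential Privacy

An *instance* consists of $b\in\mathbb R^m$ and $a_1,\dots,a_m\in\mathcal J$ with $\|a_i\|_\infty\le1$. Define
$$\mathrm{viol}(x)=\max_i\,(\langle a_i,x\rangle-b_i),$$
and let $\mathrm{opt}$ be its minimum over states. The instance is *feasible* if $\mathrm{opt}\le0$.

**Definition 3.1** (Low sensitivity constraint privacy, [SXZ25]). Two instances are *neighbors* if they have the same $b$ and $\max_i\|a_i-a_i'\|_\infty\le\Delta$. A *solver* maps an instance to a random state. It is *$(\epsilon,\delta)$-private* if its output laws $P,P'$ on any two neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is *$\alpha$-accurate* if, on every feasible instance, $\mathrm{viol}(x)\le\alpha$ with probability at least $0.999$.

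The Rényi divergence of order $\nu>1$ is $R_\nu(P\|P')=\frac1{\nu-1}\log\int (dP)^\nu(dP')^{1-\nu}$.

**Lemma 3.2** ([Mir17]). *Bounds on $R_\nu$ between neighbors add under adaptive composition. If $R_\nu\le\rho$ for all ordered pairs of neighbors, the mechanism is $(\rho+\frac{\log(1/\delta)}{\nu-1},\delta)$-private.*

## 4 The Optimal Error of Private Symmetric Cone Programming

**Definition 4.1** (The rate). For $\gamma=\Delta/\epsilon>0$, let
$$\Psi(\mathcal J,\gamma)=\min_{I_1,I_2,I_3}\max\Big\{\gamma\Big(\sum_{p\in I_1}k_p\Big)^{1/2},\ \ \gamma^{2/3}\Big(\sum_{p\in I_2}n_p^2\Big)^{1/6},\ \ \gamma^{1/2}\Big(\max_{p\in I_3}n_p\Big)^{1/4}\Big\}.$$
The minimum is over partitions of the blocks into three classes, and an empty class contributes $0$.

Each term solves $\alpha=\gamma\sqrt D$, where $D$ counts the parameters needed to describe a solution of accuracy $\alpha$. Keeping blocks whole takes $\sum k_p$ parameters. Replacing them by low rank elements takes $(\sum n_p^2)^{1/2}/\alpha$. Sampling $1/\alpha^2$ rank-one elements takes $\max n_p/\alpha^2$.

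When all blocks are isomorphic, some class holds a third of them. Then $\Psi$ is within a constant factor of its best one-class value, which gives Table 1. Taking every block in $I_1$ also shows that $\Psi\le B^2/\sqrt r$ for every EJA, where $B=(rk)^{1/4}\gamma^{1/2}$ is the rate of [SXZ25].

### 4.1 A Lower Bound for Every Symmetric Cone

**Theorem 4.2** (Informal version of Theorem B.3). *Let $r\ge2$, $m\ge k+1$, $\epsilon\le1$ and $\delta\le\min\{1/2,\epsilon/\sqrt k\}$. Every $(\epsilon,\delta)$-private, $\alpha$-accurate solver has $\alpha=\Omega(\min\{1,\Psi(\mathcal J,\gamma)/\sqrt{\log k}\})$.*

For an SDP, we hide a $j\times n$ matrix, with $n\approx r/2$, in the off-diagonal corner of one constraint. A solver could satisfy that constraint alone with a rank-one state, which would reveal only about $r$ numbers. To prevent this, we add about $j^2$ public constraints. When $j\alpha\ll1$, they force the top left $j\times j$ corner of the output to be nearly a multiple of the identity. The output then correlates with the whole hidden matrix, and fingerprinting gives $\alpha\gtrsim\gamma\sqrt{jr}$. Taking $j\approx\min\{r,1/\alpha\}$ gives the first row of Table 1.

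### 4.2 A Matching Solver

**Theorem 4.3** (Informal version of Theorem C.4). *For every EJA, every $\epsilon\le1$ and every $0<\delta\le1/2$, there is an $(\epsilon,\delta)$-private solver that is $O(\Psi(\mathcal J,\gamma)\log(1/\delta)\log(2km))$-accurate.*

The solver uses the negative entropy and a smoothed violation:
$$h(x)=\mathrm{Tr}(x\circ\log x),\qquad F(x)=\lambda\log\sum_{i=1}^m\exp\big((\langle a_i,x\rangle-b_i)/\lambda\big).$$
Appendix C.4 shows that all blocks of rank above $3$ may be assumed real symmetric. With failure probability $\beta$, set
$$\eta=\Psi(\mathcal J,\gamma),\qquad D=\eta^2/\gamma^2,\qquad K_p=D/n_p,\qquad\Lambda=\lceil\log(12km/\beta)\rceil,$$
$$\nu=1+2\log(1/\delta)/\epsilon,\qquad\lambda=10\epsilon\nu\eta,\qquad\mu=\lambda/D.$$

**Algorithm 1** (Private face selection).

1. If $\eta\Lambda>1/256$, return $e/r$. Otherwise take an optimal partition in Definition 4.1, and move each $p\in I_2$ with $n_p\le\eta^2D$ to $I_3$.
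2. *Select blocks.* Let $x^{(1)}$ minimize $F+\lambda h$ over states, and put $w_p=\mathrm{Tr}\,x^{(1)}_p$. For $p\in I_2\cup I_3$, independently draw $N_p\sim\mathrm{Poisson}(K_pw_p+\mathbf 1[p\in I_2])$.
3. Put $S=I_2\cup\{p\in I_3:N_p\ge1\}$, $j_p=32(N_p+\Lambda)$ and $H=\{p\in S:r_p>j_p\}$. Let $\mathcal J'=\bigoplus_{p\in I_1\cup S}\mathcal J_p$. Let $\mathcal C$ be its set of states with $\mathrm{Tr}\,x_p\le j_p/K_p$ for all $p\in S$. If $\mathcal C$ contains no interior state of $\mathcal J'$, return $e/r$.
4. *Select subspaces.* Let $x^{(2)}$ minimize $F+\lambda h-\mu\sum_{p\in H}j_p\log\det x_p$ over $\mathcal C$. For $p\in H$, let $U_p$ be the span of $j_p$ independent samples from $\mathcal N(0,x^{(2)}_p)$.
5. *Solve on the face.* Form $\mathcal J''$ from $\mathcal J'$ by restricting each block $p\in H$ to the matrices with range in $U_p$. Return a state of $\mathcal J''$ drawn with density proportional to $\exp(-(F+\lambda h)/\mu)$.

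The log-determinant makes $x^{(2)}$ stable in the metric that governs the privacy of Gaussian samples. In an SDP, the empirical covariance of $j$ samples would preserve the constraints only to accuracy $j^{-1/2}$. Their *span*, however, supports a state that preserves them to accuracy about $j^{-1}$ (Lemma C.2). That state is used only in the analysis, so it need not be private. This is the source of the exponent $2/3$.

## 5 Conclusion

Under the assumptions of Theorem 4.2, $\min\{1,\Psi\}$ is the optimal error of low sensitivity constraint private SCPs, up to logarithmic factors. Three limitations remain. (1) The logarithmic factors do not match. (2) Algorithm 1 uses exact convex minimization and exact log-concave sampling, and we have not analyzed a finite precision implementation. (3) We do not determine the rate for $m\le k$ or for pure privacy, and the constraints are satisfied only approximately.

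## References

- [AKT+23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
- [BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. NeurIPS 2024.
- [BLLV25] A. Barakat, W. Lin, J. Lazarsfeld, A. Varvitsiotis. Optimistic online learning in symmetric cone games. 2025.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CZ26] D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
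- [ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838.
- [FK94] J. Faraut, A. Korányi. Analysis on Symmetric Cones. Oxford, 1994.
- [GGP24] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. COLT 2024.
- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
- [GLL+23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.
- [HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
- [MMMW21] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA 2021.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
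- [SS08] D. Sun, J. Sun. Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res., 2008.
- [SXZ25] Z. Song, J. Xue, L. Zhang. Differential privacy for Euclidean Jordan algebra with applications to private symmetric cone programming. NeurIPS 2025.
- [TTZ15] K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. NIPS 2015.

# Appendix

## A More Preliminaries

The trace norm bound in the next lemma is known [BLLV25]. We include a proof because it also gives the bound on block traces.

**Lemma A.1** (Curvature of the entropy). *Let $x,x'$ be interior states with block traces $w_p,w_p'$. For all $u\in\mathcal J$, we have $\nabla^2h(x)[u,u]\ge\|u\|_1^2$. Moreover,*
$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\max\Big\{\|x-x'\|_1^2,\ \sum_p(w_p-w_p')\log\frac{w_p}{w_p'}\Big\}.$$

*Proof.* Let $\xi_1,\dots,\xi_r$ be the eigenvalues of $x$, and let $L_xu=x\circ u$. A Jordan frame of $x$ splits $\mathcal J$ into orthogonal Peirce spaces $\mathcal J_{ab}$. On $\mathcal J_{ab}$, the operator $L_x$ multiplies by the arithmetic mean of $\xi_a$ and $\xi_b$ [FK94]. The Hessian of $h$, which is the derivative of $\log$, multiplies by the reciprocal of their logarithmic mean [SS08]. The logarithmic mean is at most the arithmetic mean, so $\nabla^2h(x)\succeq L_x^{-1}$. By Cauchy–Schwarz, for every $s\in\mathcal J$,
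$$\langle s,u\rangle^2\le\langle s,L_xs\rangle\langle u,L_x^{-1}u\rangle\le\langle x,s^2\rangle\,\nabla^2h(x)[u,u].$$
Taking $s=\mathrm{sign}(u)$ proves the first claim. Taking $s=\sum_p(\mathrm{Tr}\,u_p/w_p)e_p$, where $e_p$ is the identity of $\mathcal J_p$, gives $\nabla^2h(x)[u,u]\ge\sum_p(\mathrm{Tr}\,u_p)^2/w_p$. Integrate both bounds along the segment from $x'$ to $x$. ∎

**Lemma A.2** (Two Rényi bounds). *Let $\nu\ge2$.*

1. *If $u,u'>0$ and $|\log(u/u')|\le1/\nu$, then $R_\nu(\mathrm{Poisson}(u)\|\mathrm{Poisson}(u'))\le5\nu(u-u')\log(u/u')$.*
2. *If $X,X'\succ0$ and $s=\mathrm{Tr}(X^{-1}X'+X'^{-1}X-2I)\le1/(16\nu^2)$, then $R_\nu(\mathcal N(0,X)\|\mathcal N(0,X'))\le2\nu s$.*

*Proof.* (1) Put $t=\log(u/u')$. Direct summation gives $(\nu-1)R_\nu=u'(e^{\nu t}-\nu e^t+\nu-1)$. By Taylor's theorem this is at most $eu'\nu^2t^2/2$. Now use $(u-u')t\ge e^{-1/2}u't^2$ and $\nu\le2(\nu-1)$.

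(2) After a linear change of variables, $X'=I$ and $X=\mathrm{diag}(e^{t_a})$. Then $s=\sum_a(e^{t_a}+e^{-t_a}-2)\ge\sum_at_a^2$, so $|t_a|\le1/(4\nu)$. For one coordinate put $z=\nu(e^{-t}-1)$. We have $z\ge-\nu t$ and $|z|\le e^{1/8}\nu|t|<1/2$. This coordinate contributes
$$-\tfrac12\big(\nu t+\log(1+z)\big)\le\tfrac12(-\nu t-z+z^2)\le\nu^2t^2$$
to $(\nu-1)R_\nu$. Sum over the coordinates. ∎

**Lemma A.3** (Normalization). *Let $x$ be a state and $z\in\mathcal K$. If $|\langle a,z-x\rangle|\le\tau<1$ for all $a\in\{e,a_1,\dots,a_m\}$, then $\mathrm{viol}(z/\mathrm{Tr}\,z)\le\mathrm{viol}(x)+2\tau$.*

*Proof.* We have $\|z/\mathrm{Tr}\,z-z\|_1=|1-\mathrm{Tr}\,z|\le\tau$ and $\|a_i\|_\infty\le1$. ∎

## B The Lower Bound

### B.1 Model Subalgebras

Let $j$ and $L$ be powers of two, let $n\ge j$, and put $q=jL$. A *$(j,n,L)$-model* in $\mathcal J$ is a subalgebra isomorphic to $(\mathcal S^{j+n})^L$, or to $(\mathbb R\times\mathbb R^n)^L$ when $j=1$. We require the inclusion to preserve nonzero eigenvalues with their multiplicities. We allow the algebra $\mathbb R\times\mathbb R^1\cong\mathbb R^2$. Counting dimensions gives $qn\le k$ and $Lj(j+1)\le k$.

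**Lemma B.1.** *If $\mathcal J$ contains a $(j,n,L)$-model, there are linear maps $Y:\mathcal J\to(\mathcal S^j)^L$ and $Z:\mathcal J\to(\mathbb R^{j\times n})^L$ with the following properties.*

1. *Their adjoints satisfy $\|Y^*B\|_\infty\le\|B\|$ and $\|Z^*V\|_\infty\le\|V\|$.*
2. *For every state $x$, we have $Y(x)\succeq0$ and $Z(x)=Y(x)^{1/2}U(x)$, where $U$ is measurable and $\|U(x)\|_F\le1$.*
3. *If $\|V\|\le1$, some state $x$ has $Y(x)=I/(2q)$ and $Z(x)=V/(2q)$.*

*Proof.* Project $x$ orthogonally onto the model. By self-duality, a state projects into the cone of the model. The projection has trace at most $1$, because the identity of the model has spectral norm $1$.

In the matrix case, write each block of the projection as $\begin{pmatrix}Y&Z\\Z^\top&W\end{pmatrix}$. Property 1 is immediate. For property 2 take $U=(Y^{1/2})^+Z$, where $+$ denotes the pseudoinverse. The Schur complement criterion gives $Z=Y^{1/2}U$ and $U^\top U\preceq W$. For property 3, the element $\frac1{2q}\begin{pmatrix}I&V\\V^\top&V^\top V\end{pmatrix}$ is positive semidefinite and has trace at most $1$. Add a multiple of the identity to its lower right corners to make the trace $1$.

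In the spin case, map each block $(x_0,\bar x)$ to $Y=x_0$ and $Z=\bar x^\top$. The adjoints are $(B/2,0)$ and $(0,V^\top/2)$. Take $U=Z/\sqrt Y$, with $U=0$ if $Y=0$. Then $\|U\|_F^2\le x_0$ in each block. For property 3 use the blocks $(1,V^\top)/(2L)$. ∎

### B.2 The Hard Programs

**Lemma B.2.** *Suppose $\mathcal J$ contains a $(j,n,L)$-model. Let $m\ge Lj(j+1)+1$, $\epsilon\in(0,1]$ and $0\le\delta\le\min\{1/2,\epsilon/\sqrt k\}$. Every $(\epsilon,\delta)$-private, $\alpha$-accurate solver has*
$$\alpha\ge10^{-7}\min\Big\{\frac1{j\sqrt L},\ \gamma\sqrt{jnL}\Big\}.$$

*Proof.* We may assume $0<\alpha\le10^{-4}/(j\sqrt L)$. Put $\theta=10^4\alpha\le1$.

*Public constraints.* Consider the tensor products of $\log_2j$ matrices from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
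They are orthogonal matrices and form an orthogonal basis of $\mathbb R^{j\times j}$. Each is symmetric or antisymmetric, so the symmetric ones form a basis of $\mathcal S^j$. Repeat each of these over the $L$ blocks, with signs given by each row of a Hadamard matrix. This yields an orthogonal basis $\mathcal B$ of $(\mathcal S^j)^L$ whose elements satisfy $\|B\|=1$ and $\|B\|_F^2=q$. For each $B\in\mathcal B$ impose
$$\langle B,Y(x)\rangle=\langle B,I/(2q)\rangle,$$
written as two inequalities. There are $Lj(j+1)$ such inequalities.

*The private constraint.* For $V\in(\mathbb R^{j\times n})^L$ with $\|V\|\le1/2$, impose $\langle a_V,x\rangle\le0$, where
$$a_V=\theta\Big(\frac{\|V\|_F^2}{2q}\,e-Z^*V\Big).$$
Pad with zero constraints to reach $m$. We have $\|a_V\|_\infty\le1$, and the instance is feasible by Lemma B.1(3). Since $\|\cdot\|_F\le\sqrt q\,\|\cdot\|$,
$$\|a_V-a_{V'}\|_\infty\le\tfrac32\theta\|V-V'\|.\tag{1}$$

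We claim that $\theta>\Delta$. Take $W$ with $WW^\top=I$, and let $V=\pm W/2$. The two private constraints differ by at most $\theta$. Accuracy on these instances requires $\pm\langle W,Z(x)\rangle/2\ge1/8-10^{-4}$, and the two events are disjoint. If $\theta\le\Delta$, privacy would give $0.999\le0.001e^\epsilon+\delta$, which is false.

*Accuracy forces correlation.* Suppose $\mathrm{viol}(x)\le\alpha$. Parseval's identity in the basis $\mathcal B$ gives $\|Y-I/(2q)\|_F^2\le Lj^2\alpha^2/q$. Applying $|\sqrt y-\sqrt{y_0}|\le|y-y_0|/\sqrt{y_0}$ to the eigenvalues gives
$$\|Y^{1/2}-I/\sqrt{2q}\|_F\le\alpha j\sqrt{2L}\le\sqrt2\cdot10^{-4}.$$
By Lemma B.1(2) and $\|V\|\le1/2$, it follows that $\langle V,Z\rangle\le\langle V,U\rangle/\sqrt{2q}+10^{-4}$. The private constraint then yields
$$\frac{\langle V,U\rangle}{\sqrt{2q}}-\frac{\|V\|_F^2}{2q}\ge-2\cdot10^{-4}.$$
For an arbitrary state, the left side is at least $-1/2$. So for every $V$, the solver's output satisfies
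$$\frac{\mathbb E\langle V,U\rangle}{\sqrt{2q}}\ge\frac{\|V\|_F^2}{2q}-0.0007.\tag{2}$$

*The input distribution.* Let $T=\lceil\theta^2/\Delta^2\rceil\le2\theta^2/\Delta^2$. Draw $W_1,\dots,W_T\in(\mathbb R^{j\times n})^L$, with all blocks independent and uniform among matrices with orthonormal rows. The entries of these blocks are centered and uncorrelated, with variance $1/n$. Set
$$G=\frac1{10\sqrt T}\sum_{t=1}^TW_t,\qquad V=(I+GG^\top)^{-1}G.$$
A singular value $\sigma$ of $G$ becomes $\sigma/(1+\sigma^2)$. Hence $\|V\|\le1/2$ and $\|G-V\|_F^2\le\mathrm{Tr}(GG^\top)^3$.

Expand this trace over $6$-tuples of indices. By sign symmetry, a term has mean zero unless every index occurs an even number of times. There are at most $15T^3$ such tuples, and each of their traces is at most $q$ in absolute value. Thus $\mathbb E\|G-V\|_F^2\le15\cdot10^{-6}q$. Since $\mathbb E\|G\|_F^2=q/100$, the triangle inequality in $L^2$ gives
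$$\frac{\mathbb E\|V\|_F^2}{2q}\ge0.0046,\qquad\frac{\mathbb E\|G-V\|_F}{\sqrt{2q}}\le0.0028.$$
Combining these bounds with (2) and $\|U\|_F\le1$,
$$\mathbb E\langle G,U\rangle\ge10^{-3}\sqrt q.\tag{3}$$

*Privacy limits correlation.* The map $G\mapsto V$ is $1$-Lipschitz in spectral norm. Indeed, $V$ is a corner of the real part of $(M-\mathrm iI)^{-1}$, where $M=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. This resolvent has norm at most $1$, so the resolvent identity gives the claim. By (1), replacing $W_t$ with $0$ therefore produces a neighboring instance. Let $U^{(t)}$ be the value of $U$ when the solver runs on that instance. It is independent of $W_t$, so
$$\mathbb E\langle W_t,U^{(t)}\rangle=0,\qquad\mathbb E|\langle W_t,U^{(t)}\rangle|\le n^{-1/2}.$$

Output laws $P,P'$ on neighbors satisfy $\mathbb E_Pf\le\mathbb E_{P'}f+(e^\epsilon-1)\mathbb E_{P'}|f|+2\delta\sup|f|$. This follows by applying privacy to the positive and negative parts of $f$. Use it conditionally on $W_1,\dots,W_T$, with $f=\langle W_t,U\rangle$ and $|f|\le\sqrt q$. Since $qn\le k$,
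$$\mathbb E\langle W_t,U\rangle\le\frac{2\epsilon}{\sqrt n}+2\delta\sqrt q\le\frac{4\epsilon}{\sqrt n}.$$
Summing over $t$ and comparing with (3) gives $\sqrt T\ge\sqrt{qn}/(400\epsilon)$. Therefore $\theta\ge\gamma\sqrt{qn}/600$, and the lemma follows. ∎

### B.3 General Algebras

**Theorem B.3** (Formal version of Theorem 4.2). *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal J$ have rank $r\ge2$ and dimension $k$. Let $m\ge k+1$, $\epsilon\in(0,1]$ and $0\le\delta\le\min\{1/2,\epsilon/\sqrt k\}$. Every $(\epsilon,\delta)$-private, $\alpha$-accurate solver satisfies*
$$\alpha\ge c\min\{1,\ \Psi(\mathcal J,\gamma)/\sqrt{\log k}\}.$$
*If all blocks are isomorphic, the factor $\sqrt{\log k}$ can be omitted.*

*Proof.* Sort the blocks into $O(\log k)$ nonempty groups, and attach numbers $(j_0,n,L_0)$ to each group as follows.

- The blocks of rank $1$ form one group. Take $j_0=n=1$ and $L_0=\lfloor r/2\rfloor$. The span of a Jordan frame of $\mathcal J$ contains $(\mathbb R^2)^{L_0}$.
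- The spin factors $\mathbb R\times\mathbb R^d$ with $2^i\le d<2^{i+1}$ form a group. Take $j_0=1$ and $n=2^i$, and let $L_0$ be the size of the group.
- The blocks with $r_p\ge3$ and $2^i\le r_p<2^{i+1}$ form a group. Take $j_0=n=2^{i-1}$, and let $L_0$ be the size of the group. Each such block contains $\mathcal S^{r_p}$ and has $n_p\le4r_p$.

In each case $\mathcal J$ contains a $(j,n,L)$-model for all powers of two $j\le j_0$ and $L\le L_0$. Within the group,
$$\sum k_p=O(nj_0L_0),\qquad\sum n_p^2=O(n^2L_0),\qquad\max n_p=O(n).\tag{4}$$

Fix a group and put
$$\alpha_0=\min\{1,\ (\gamma^2nj_0L_0)^{1/2},\ (\gamma^2n\sqrt{L_0})^{1/3},\ (\gamma^2n)^{1/4}\}.$$
Let $L$ be the largest power of two not exceeding $\min\{L_0,\alpha_0^{-2}\}$. Let $j$ be the largest power of two not exceeding $\min\{j_0,1/(\alpha_0\sqrt L)\}$. Then $1/(j\sqrt L)\ge\alpha_0$, and
$$\gamma^2njL\ge\frac{\gamma^2n}4\min\Big\{j_0L_0,\ \frac{\sqrt{L_0}}{\alpha_0},\ \frac1{\alpha_0^2}\Big\}\ge\frac{\alpha_0^2}4.$$
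By Lemma B.2, $\alpha_0=O(\alpha)$.

If $\alpha_0=1$ for some group, we are done. Otherwise (4) shows that, for each group, one of the three terms of Definition 4.1 is $O(\alpha)$ when evaluated on that group. Place the group in the corresponding class. With $g$ groups, this partition shows that $\Psi=O(\sqrt g\,\alpha)$. Finally, $g=O(\log k)$ in general, and $g=1$ when all blocks are isomorphic. ∎

## C The Upper Bound

On states, we have $\mathrm{viol}\le F\le\mathrm{viol}+\lambda\log m$ and $-\log r\le h\le0$. Hence any two states satisfy
$$\mathrm{viol}(x)-\mathrm{viol}(z)\le(F+\lambda h)(x)-(F+\lambda h)(z)+\lambda\log(rm).\tag{5}$$

### C.1 Stability of the Regularized Solution

**Lemma C.1.** *Let $\lambda,\mu>0$, and let $\mathcal C$ be a closed convex set of states containing an interior state. Let $\Phi(x)=-\sum_{p\in H}j_p\log\det x_p$, where $H$ is a possibly empty set of real symmetric blocks and $j_p\ge1$. Let $x$ minimize $F+\lambda h+\mu\Phi$ over $\mathcal C$. Let $y$ be the probability vector with $y_i\propto\exp((\langle a_i,x\rangle-b_i)/\lambda)$, and let $w_p=\mathrm{Tr}\,x_p$. Then*
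$$\mathrm{viol}(x)\le\min_{\mathcal C}\mathrm{viol}+\lambda\log(rm)+\mu\sum_{p\in H}j_pr_p.\tag{6}$$
*If $x',y',w'$ come from a neighboring instance, then*
$$\|y-y'\|_1^2+\sum_p(w_p-w_p')\log\frac{w_p}{w_p'}\le\frac{2\Delta^2}{\lambda^2},\tag{7}$$
$$\sum_{p\in H}j_p\mathrm{Tr}(x_p^{-1}x_p'+x_p'^{-1}x_p-2I)\le\frac{\Delta^2}{\lambda\mu}.\tag{8}$$

*Proof.* The minimizer is unique by Lemma A.1. It is an interior state, since $h$ has slope $-\infty$ when moving from a non-interior state toward an interior one. For $z\in\mathcal C$, first-order optimality and convexity give
$$(F+\lambda h)(x)-(F+\lambda h)(z)\le\mu\langle\nabla\Phi(x),z-x\rangle=\mu\sum_{p\in H}j_p\big(r_p-\langle x_p^{-1},z_p\rangle\big).$$
With (5), this proves (6).

Write $Ax=(\langle a_i,x\rangle)_i$ and $E=A'-A$. Define
$$Q_x=\langle\nabla h(x)-\nabla h(x'),x-x'\rangle,\qquad Q_y=\langle\log y-\log y',y-y'\rangle.$$
Let $Q_\Phi=\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle$, which is the left side of (8). Adding the optimality conditions for $x$ and $x'$ gives
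$$\lambda Q_x+\mu Q_\Phi\le y'^\top A'(x-x')-y^\top A(x-x').$$
The definition of $y$ gives $\lambda Q_y=(y-y')^\top(Ax-A'x')$. Summing these and applying Lemma A.1 to both $\mathcal J$ and $\mathbb R^m$,
$$\begin{aligned}\lambda(Q_x+Q_y)+\mu Q_\Phi&\le(y'-y)^\top Ex+y^\top E(x-x')\\&\le\Delta\big(\sqrt{Q_y}+\sqrt{Q_x}\big)\\&\le\frac\lambda2(Q_x+Q_y)+\frac{\Delta^2}\lambda.\end{aligned}$$
All three quantities are nonnegative. This proves (8) and $Q_x+Q_y\le2\Delta^2/\lambda^2$. Lemma A.1 then gives (7). ∎

### C.2 The Span of a Few Gaussian Samples

**Lemma C.2.** *Let $X\in\mathcal S^s$ be positive definite with trace $w$. Let $j<s$ be a positive multiple of $16$, and let $G$ be an $s\times j$ standard Gaussian matrix. There are an event $\mathcal E$ of probability at least $1-e^{-j/32}$ and a matrix $\widetilde X\succeq0$, both determined by $X$ and $G$, with the following properties. The range of $\widetilde X$ lies in the range of $X^{1/2}G$. For every symmetric $a$ with $\|a\|\le1$ and every $|t|\le j/(64w)$,*
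$$\mathbb E\big[e^{t\langle a,\widetilde X-X\rangle}\mid\mathcal E\big]\le\exp(512\,t^2w^2/j^2).$$

*Proof.* Work in an eigenbasis of $X$. Write $X^{1/2}=\mathrm{diag}(S_1,S_2)$, where $S_1$ holds the $j/16$ largest entries. Then $\|S_2\|^2\le16w/j$. Split the rows of $G$ into $G_1$ and $G_2$ in the same way.

For $i\le j$, the least singular value of an $i\times j$ standard Gaussian matrix is below $\sqrt j-\sqrt i-\tau$ with probability at most $e^{-\tau^2/2}$ [DS01, Theorem II.13]. So the event $\mathcal E=\{\sigma_{\min}(G_1)\ge\sqrt j/2\}$ has the stated probability. Off this event set $\widetilde X=0$.

Fix $G_1$ in $\mathcal E$ and let $P=G_1^+$. Then $G_1P=I$, $\|P\|^2\le4/j$ and $\|P\|_F^2\le1/4$. Let $\Pi$ be the orthogonal projection onto $\ker G_1$, and define
$$Q=PP^\top+\frac{1-\|P\|_F^2}{15j/16}\,\Pi,\qquad\widetilde X=X^{1/2}GQG^\top X^{1/2}.$$
We have $Q\succeq0$, $\mathrm{Tr}\,Q=1$, $\|Q\|\le4/j$ and $QG_1^\top=P$. In particular $G_1QG_1^\top=I$, so the top left corners of $\widetilde X$ and $X$ agree. Thus
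$$\langle a,\widetilde X-X\rangle=2\langle S_2a_{21}S_1P^\top,G_2\rangle+\langle S_2a_{22}S_2,\ G_2QG_2^\top-I\rangle.$$

The first term is a centered Gaussian of variance at most $4\|S_2\|^2\|S_1\|_F^2\|P\|^2\le256w^2/j^2$. The second is a centered Gaussian quadratic form with matrix $M=Q\otimes S_2a_{22}S_2$, where
$$\|M\|_F^2\le\frac4j\cdot\frac{16w^2}j=\frac{64w^2}{j^2}.$$
Diagonalizing $M$ shows that such a form has moment generating function at most $\exp(2\tau^2\|M\|_F^2)$ when $|\tau|\,\|M\|\le1/4$. At $\tau=2t$, each of the two terms therefore has moment generating function at most $\exp(512t^2w^2/j^2)$. Cauchy–Schwarz completes the proof. ∎

### C.3 Solving on a Face

The analyses in [GLL22, GLL+23] use the Lipschitz constant of the difference of neighboring objectives. For $F$ this constant can be of order $\Delta/\lambda$, which is too large here. We use joint convexity instead.

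**Lemma C.3.** *Let $\lambda,\mu>0$. In an EJA of dimension $k$ and rank $r$, draw a state $x$ with density proportional to $\exp(-(F+\lambda h)/\mu)$, with respect to Lebesgue measure on the trace-one hyperplane. Neighboring instances have $R_\nu\le\nu\Delta^2/(\lambda\mu)$. With probability at least $1-e^{-\Lambda}$,*
$$\mathrm{viol}(x)\le\mathrm{opt}+\lambda\log(rm)+2\mu(k+\Lambda).$$

*Proof.* Let $E_i=a_i'-a_i$. For $t\in\mathbb R$, define $F_t$ from the constraints $a_i+tE_i$. Let $\pi_t$ be the corresponding density and $Z_t$ its normalizing constant. Put $\kappa=\Delta^2/(2\lambda)$.

The derivative $\partial_t^2F_t(x)$ is $1/\lambda$ times a variance of the numbers $\langle E_i,x\rangle$, so it is at most $2\kappa$. Hence
$$F_\nu\le\nu F_1+(1-\nu)F_0+\kappa\nu(\nu-1).$$

Next, $t\langle E_i,x\rangle+\lambda h(x)+\kappa t^2$ is jointly convex in $(x,t)$. Indeed, by Lemma A.1 its second derivative in direction $(u,\tau)$ is at least
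$$-2\Delta|\tau|\,\|u\|_1+\lambda\|u\|_1^2+\Delta^2\tau^2/\lambda\ge0.$$
Log-sum-exp preserves convexity, so $F_t(x)+\lambda h(x)+\kappa t^2$ is jointly convex. Marginals of log-concave functions are log-concave [Pré73]. Therefore $\log Z_t-\kappa t^2/\mu$ is concave, and
$$\log Z_\nu\le\nu\log Z_1+(1-\nu)\log Z_0+\kappa\nu(\nu-1)/\mu.$$
The bounds on $F_\nu$ and $\log Z_\nu$ together give
$$\int\pi_1^\nu\pi_0^{1-\nu}\le\frac{Z_\nu\,e^{\kappa\nu(\nu-1)/\mu}}{Z_1^\nu Z_0^{1-\nu}}\le e^{2\kappa\nu(\nu-1)/\mu},$$
which is the privacy claim.

For accuracy, let $f=F+\lambda h-\min(F+\lambda h)$, with minimizer $x^*$. Convexity gives $f((x+x^*)/2)\le f(x)/2$. A change of variables then gives $\int e^{-f/(2\mu)}\le2^k\int e^{-f/\mu}$, that is, $\mathbb E\,e^{f/(2\mu)}\le2^k$. Apply Markov's inequality and (5). ∎

### C.4 Privacy and Utility of Algorithm 1

**Theorem C.4** (Formal version of Theorem 4.3). *There is an absolute constant $C$ such that the following holds. Let $\mathcal J$ be any EJA, and let $m\ge1$, $\Delta>0$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\beta\in(0,1)$. There is an $(\epsilon,\delta)$-private solver that, on every instance, satisfies*
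$$\mathrm{viol}(x)\le\mathrm{opt}+C\,\Psi(\mathcal J,\gamma)\log(1/\delta)\log(2km/\beta)$$
*with probability at least $1-\beta$.*

*Proof.* *Reduction to real blocks.* Let $\iota$ replace each complex or quaternionic block of rank at least $3$ by its real representation in $\mathcal S^{dr_p}$, where $d\in\{2,4\}$. This repeats each eigenvalue $d$ times. So $\iota$ is positive, unital and preserves $\|\cdot\|_\infty$. Its adjoint maps states to states, and it is onto because $\iota^*(\iota(x_p)/d)=x_p$. We may therefore solve the instance $(\iota(a_i),b)$ and apply $\iota^*$. Each $k_p$ and $n_p$ grows by at most a constant factor, and so does $\Psi$.

From now on all blocks of rank above $3$ are real symmetric. This includes all blocks in $H$. Run Algorithm 1.

*Parameters.* Every state has $\mathrm{viol}\le\mathrm{opt}+2$, which settles the case $\eta\Lambda>1/256$. Assume $\eta\Lambda\le1/256$. After line 1,
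$$\sum_{I_1}k_p\le D,\qquad\sum_{I_2}K_p^{-2}\le\eta^2,\qquad\max_{I_3}K_p^{-1}\le\eta^2,\qquad\sum_{I_2}K_p^{-1}\le1.\tag{9}$$
The first three bounds restate Definition 4.1. The fourth follows from the second, because $K_p^{-1}>\eta^2$ on $I_2$. These bounds imply $D\ge1$, and $K_p^{-1}\le\eta$ on $I_2\cup I_3$. The choice of parameters also gives
$$10\eta\le\lambda\le40\eta\log(1/\delta),\qquad\frac{\Delta^2}{\lambda\mu}=\frac{D\Delta^2}{\lambda^2}=\frac1{100\nu^2}.\tag{10}$$

*Privacy of line 2.* Let $u_p,u_p'$ be the Poisson means on two neighbors, and put $t_p=\log(u_p/u_p')$. Then $|t_p|\le|\log(w_p/w_p')|$. Since $K_p\le D$, (7) and (10) give
$$\sum_p(u_p-u_p')t_p\le\frac1{50\nu^2}.$$
We check that $|t_p|\le1/\nu$. For $p\in I_2$, both means are at least $1$, so $t_p^2\le(u_p-u_p')t_p\le1/\nu^2$.

For $p\in I_3$, let $M=\sum_iy_ia_i$, with $y$ as in Lemma C.1. The optimality condition for $x^{(1)}$ gives
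$$w_p=\frac{\mathrm{Tr}\exp(-M_p/\lambda)}{\mathrm{Tr}\exp(-M/\lambda)}.$$
The function $\log\mathrm{Tr}\exp$ is $1$-Lipschitz in $\|\cdot\|_\infty$, since its gradient is a state. Also $\|M-M'\|_\infty\le\Delta+\|y-y'\|_1$. By (7) and (10),
$$|t_p|\le\frac{2\Delta}\lambda\Big(1+\frac{\sqrt2}\lambda\Big)=\frac1{5\nu}\Big(\frac1{\sqrt D}+\frac{\sqrt2}{\lambda\sqrt D}\Big)\le\frac1\nu.$$
The last step uses $\eta^2D\ge n_p\ge1$, which gives $\lambda\sqrt D\ge10$. By Lemma A.2(1), the counts $(N_p)$ have $R_\nu\le1/(10\nu)$.

*Privacy of lines 3–5.* Line 3 depends only on the counts. Given the counts, (8), (10) and Lemma A.2(2) show that all the Gaussian samples together have $R_\nu\le1/(50\nu)$. Given the samples, $\mathcal J''$ is fixed, and projecting constraints onto it does not increase spectral norms. By Lemma C.3, line 5 has $R_\nu\le1/(100\nu)$. The total is below $1/(2\nu)\le\epsilon/2$, so Lemma 3.2 gives $(\epsilon,\delta)$-privacy.

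*Utility of lines 2–3.* By (6), $\mathrm{viol}(x^{(1)})\le\mathrm{opt}+\lambda\Lambda$. Define $z\in\mathcal J'$ by
$$z_p=x_p^{(1)}\ \ (p\in I_1\cup I_2),\qquad z_p=\frac{N_p}{K_pw_p}\,x_p^{(1)}\ \ (p\in I_3).$$
We apply Markov's inequality three times, using $\mathbb E\,e^{tN}=\exp(u(e^t-1))$ for $N\sim\mathrm{Poisson}(u)$.

(a) For $\|a\|_\infty\le1$, we have $\langle a,z-x^{(1)}\rangle=\sum_{I_3}c_p(N_p-u_p)$ with $|c_p|\le K_p^{-1}\le\eta^2$. Also $\sum_{I_3} u_pc_p^2\le\eta^2$. Since $e^t-1-t\le t^2$ for $|t|\le1$, the moment generating function at $\pm1/\eta$ is at most $\exp(1)$. So $|\langle a,z-x^{(1)}\rangle|\le2\eta\Lambda$ except with probability $2e^{-\Lambda}$. We require this for the identity and for $a_1,\dots,a_m$.

(b) For $p\in I_2$, we have $\mathbb E\,e^{-N_p}\le e^{-u_p/2}$. So $K_pw_p\le2(N_p+\Lambda)$ except with probability $e^{-\Lambda}$.

(c) By (9), $\sum u_p/K_p\le2$. The moment generating function of $\sum N_p/K_p$ at $1/\eta$ is therefore at most $\exp(3.5/\eta)$. So $\sum N_p/K_p\le4$ except with probability $e^{-\Lambda}$.

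Assume all these events hold. Then $\mathrm{Tr}\,z\ge1/2$, and $\bar z=z/\mathrm{Tr}\,z$ satisfies $\mathrm{Tr}\,\bar z_p\le4(N_p+\Lambda)/K_p<j_p/K_p$ for $p\in S$. Hence $\mathcal C$ contains $\bar z$ and the nearby interior states of $\mathcal J'$, so line 3 does not return. By Lemma A.3, $\mathrm{viol}(\bar z)\le\mathrm{opt}+O(\lambda\Lambda)$.

From (9) and (c), we get $\sum_SK_p^{-1}\le5$, and
$$\sum_{p\in S}K_p^{-2}\le5\eta^2,\qquad\sum_{p\in S}j_pn_p\le32D(4+5\Lambda)=O(\Lambda D).\tag{11}$$

*Utility of line 4.* On $H$ we have $r_p\le2n_p$. So (6) and (11) give $\mathrm{viol}(x^{(2)})\le\mathrm{opt}+O(\lambda\Lambda)$.

Apply Lemma C.2 independently to each block $p\in H$ of $x^{(2)}$, and leave the other blocks unchanged. This gives an element $\widetilde x$ of the cone of $\mathcal J''$. Each event $\mathcal E$ fails with probability at most $e^{-\Lambda}$. Condition on all of them, which keeps the blocks independent.

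Because $x^{(2)}\in\mathcal C$, we have $\mathrm{Tr}\,x_p^{(2)}/j_p\le K_p^{-1}\le\eta$. So Lemma C.2 applies with $t=\pm1/(64\eta)$. For $\|a\|_\infty\le1$, (11) bounds the moment generating function of $\langle a,\widetilde x-x^{(2)}\rangle$ at these points by $\exp(512\cdot5/64^2)\le\exp(1)$. Thus
$$|\langle a,\widetilde x-x^{(2)}\rangle|\le128\eta\Lambda\le1/2$$
except with probability $2e^{-\Lambda}$. Require this for the identity and for $a_1,\dots,a_m$. By Lemma A.3, $\mathcal J''$ has a state with violation at most $\mathrm{opt}+O(\lambda\Lambda)$.

*Utility of line 5.* A block $p\in H$ now has dimension $j_p(j_p+1)/2\le j_pn_p$. A block $p\in S\setminus H$ has dimension $r_pn_p\le j_pn_p$. By (9) and (11), $\dim\mathcal J''=O(\Lambda D)$. Since $\mu=\lambda/D$ and $D\ge1$, Lemma C.3 shows that the output has violation at most $\mathrm{opt}+O(\lambda\Lambda)$, except with probability $e^{-\Lambda}$.

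The failure probabilities sum to at most $(4m+2k+6)e^{-\Lambda}\le\beta$. By (10), $\lambda\Lambda=O(\Psi\log(1/\delta)\log(2km/\beta))$, as required. ∎
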